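\documentclass[11pt]{article}
\usepackage[a4paper, total={6.5in, 10in]}{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\rev}{\operatorname{rev}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sval}{\widehat{\operatorname{val}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hierarchical Clustering beyond One Third in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give nearly linear time algorithms for hierarchical clustering under the revenue function of Moseley and Wang. Consider $n$ objects with $m$ nonzero similarities of total weight $W$. Jowhari showed that every tree that is locally optimal under interchanges has revenue at least $\frac{n-2}{3}W$, and hence is a $1/3$-approximation. The best published factor is $0.585$ (Alon, Azar and Vainstein), and it relies on a high level of the Lasserre hierarchy.

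Our main result is a randomized $0.59$-approximation for arbitrary nonnegative similarities that runs in $O(m+n\log^3 n)$ time. This is linear in the input size whenever $m\ge n\log^3 n$. The algorithm splits the objects once into three parts, and each part can be completed by a random tree or by any locally optimal tree.

We also show that the approximation factor tends to $1$ on well-clustered inputs. If the optimal revenue is $(1-\eta)nW$, then for every fixed $\varepsilon>0$ we obtain expected revenue at least $(n-2)W-(2\sqrt{\eta}+\varepsilon)nW$ within the same time bound. By a known reduction, the order $\sqrt\eta$ is optimal under the Small Set Expansion hypothesis, even for polynomial time algorithms.
\end{abstract}

\section{Introduction}
A hierarchical clustering describes a data set at all resolutions at once. It is a rooted tree whose leaves are the data points and whose internal nodes are nested clusters. The methods used in practice, such as average link, are fast, but their worst-case guarantees are no better than that of a random tree. The methods with the best guarantees solve very large semidefinite programs. We show that a guarantee better than the best published one can be had in about the time needed to read the input.

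\subsection{Hierarchical clustering as an optimization problem}
The input is a symmetric similarity function $w\ge 0$ on pairs of distinct objects from $[n]$, where $n\ge3$. It is given as a list of its $m$ nonzero values, and $W=\sum_{i<j}w(i,j)>0$. An \emph{HC tree} is a rooted full binary tree with leaf set $[n]$. We write $T_{i,j}$ for the smallest subtree of $T$ that contains $i$ and $j$, and $|T_{i,j}|$ for its number of leaves. Dasgupta \cite{Das16} proposed minimizing the cost $\sum_{i<j}w(i,j)|T_{i,j}|$. Moseley and Wang \cite{MW17} studied the complementary problem of maximizing
\[
\rev(T)=\sum_{i<j}w(i,j)\,(n-|T_{i,j}|).
\]
We denote the maximum by $\OPT$. Note that $\OPT\le (n-2)W$.

Average link has revenue at least $\frac{n-2}3W$, which is the expected revenue of a random tree \cite{MW17}. Jowhari extended this bound to local search. An \emph{interchange} swaps a subtree with the sibling of its parent, and a tree is \emph{locally optimal} if no interchange increases its revenue.

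\begin{fact}[\cite{Jow24}]\label{fact:local}
Every locally optimal tree $T$ satisfies $\rev(T)\ge\frac{n-2}{3}W$.
\end{fact}

Local optimality alone cannot give a factor above $1/3$. Average link trees are locally optimal \cite{Jow24}, and there are inputs with $\OPT=(1-o(1))nW$ on which they earn only $(\frac13+o(1))nW$ \cite{CCN19}. The best published factor comes from a different method.

\begin{fact}[\cite{AAV20}]\label{fact:aav}
The revenue can be approximated within a factor of $0.585$ in polynomial time.
\end{fact}

The algorithm behind Fact~\ref{fact:aav} calls a $0.8776$-approximation for Max-Uncut Bisection \cite{ABG16}. That subroutine rounds a constant but very high level of the Lasserre hierarchy. As far as we know, no factor above $1/3$ was known for general similarities in nearly linear time.

\subsection{Vector embeddings for hierarchical clustering}
Our algorithms sample about $n\log n$ triples of objects, embed the objects as unit vectors, and cut the vectors at random. The embedding is chosen by maximizing a concave function over the following convex set.

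\begin{definition}
A \emph{correlation matrix} is the Gram matrix $X_{ij}=\ip{v_i}{v_j}$ of $n$ unit vectors.
\end{definition}

In Fact~\ref{fact:aav}, the hierarchy is what keeps the rounded cut balanced. We impose no balance constraint. Instead, our objective charges the embedding directly for the revenue that is lost when an unrelated object lands in the same cluster as a similar pair. This charge has a convex upper bound, and an optimal tree yields an embedding for which that bound is small. The resulting program has only diagonal constraints, and constant additive accuracy is enough.

\paragraph{Our contributions.}
In our main result (Theorem~\ref{thm:main}), we compute in $O(m+n\log^3n)$ time a random tree $T$ with
\[
\E\,\rev(T)\ \ge\ 0.58\,\OPT+(0.011\,n-1)\,W .
\]
This is a $0.59$-approximation. It improves the factor $1/3$ given by Fact~\ref{fact:local}, and it improves Fact~\ref{fact:aav} in both factor and running time. The gain over $0.585$ is small, and the main point is the running time. On a full similarity matrix the algorithm takes $O(n^2)$ time, the same order as the preprocessing for local search in \cite{Jow24}.

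Our second result (Theorem~\ref{thm:perfect}) concerns inputs with $\OPT=(1-\eta)nW$ for small $\eta$. In time $O(m)+n\log^3 n\cdot\poly(1/\varepsilon)$ we come within $(2\sqrt\eta+\varepsilon)nW$ of the upper bound $(n-2)W$. In particular, on the inputs of \cite{CCN19} where a locally optimal tree earns a third of the optimum, we earn almost all of it.

Running times count arithmetic operations on real numbers. Elementary functions and uniform or Gaussian random samples have unit cost.

\subsection{Related Works}
The factor $1/3$ was first beaten by Charikar, Chatziafratis and Niazadeh \cite{CCN19}, who obtained $0.3364$ from a semidefinite program with spreading constraints. Max-Uncut Bisection then gave $0.4246$ \cite{CYL20} and $0.585$ \cite{AAV20}. Guruswami and Sinop \cite{GS12} showed how to speed up hierarchy-based roundings, though not to nearly linear time. Approximation schemes are known when a constant fraction of the similarities are large \cite{VCC21}. For Dasgupta's cost there is an $O(\sqrt{\log n})$-approximation \cite{CC17}. It gives revenue $(1-O(\eta\sqrt{\log n}))nW$, which is informative only when $\eta$ tends to $0$ with $n$.

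Several of our ingredients are borrowed. The random leaf order and the half-circle cuts in Lemma~\ref{lem:embed} are from \cite{AAV20}. Part (b) of that lemma is the additional property we need, and it plays the role of the spreading constraints of \cite{CCN19}. The triple-by-triple analysis of hyperplane cuts also appears in \cite{CCN19}. The three-way rounding is due to Frieze and Jerrum \cite{FJ97}. Our solver is the matrix multiplicative weights method with Gaussian sketches of Arora and Kale \cite{AK16}, which Steurer \cite{Ste10} applied to constraint satisfaction problems.

\section{Analyzing three-way splits}
In this section we prove the main theorem. We first set up the three tools that both of our algorithms use.

Write $ij|k$ if $k$ is not a leaf of $T_{i,j}$. A \emph{random triple} $(i,j,k)$ consists of an ordered pair $(i,j)$, drawn with probability $w(i,j)/(2W)$, and a uniform $k\in[n]\setminus\{i,j\}$. For every tree $T$,
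\[
\val(T):=\frac{\rev(T)}{(n-2)W}=\Pr[\,ij|k\,].
\]
A \emph{sample of width $L$} consists of $N=\lceil n\ln(2n)/\varepsilon^2\rceil$ independent rows $(i_t,j_t,k_{t,1},\dots,k_{t,L})$. In each row, the pair is drawn as above, and the $k_{t,l}$ are independent and uniform in $[n]\setminus\{i_t,j_t\}$. Using prefix sums of the weights, we can draw the sample in $O(m+N(L+\log n))$ time. Let $\sval(T)$ be the fraction of the $NL$ sampled triples for which $i_tj_t|k_{t,l}$ holds in $T$.

\begin{observation}\label{obs:sample}
If $T$ is a random HC tree, possibly depending on the sample, then $\E\val(T)\ge\E\,\sval(T)-\varepsilon$.
\end{observation}
\begin{proof}
For a fixed tree, $\sval$ is an average of $N$ independent $[0,1]$-valued variables with mean $\val$. There are $(2n-3)!!\le(2n)^n$ trees. Hoeffding's lemma and the standard bound on the maximum of sub-Gaussian variables give
$\E\max_T(\sval(T)-\val(T))\le\sqrt{n\ln(2n)/(2N)}\le\varepsilon$.
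\end{proof}

The second tool turns a tree into vectors that keep similar objects close and are well spread around every object.

\begin{lemma}\label{lem:embed}
Let $\OPT=(1-\eta)nW$. There is a correlation matrix $X^*$ with the following properties.
\begin{itemize}
\item[(a)] For the pair $(i,j)$ of a random triple, $\E X^*_{ij}\ge 1-2\eta$.
\item[(b)] For every $i$ and every convex nondecreasing function $g:[-1,1]\to\R$,
\[
\frac1{n-1}\sum_{k\ne i}g(X^*_{ik})\le\frac12\int_{-1}^1g(x)\,dx .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Take an optimal tree $T$, and order the two children of each internal node by an independent fair coin. Let $\sigma(i)\in[n]$ be the resulting position of leaf $i$. For $x\in\R/\mathbb Z$, let $f_i(x)=1$ if $\sigma(i)/n$ lies in the half-circle $[x,x+\frac12)$, and let $f_i(x)=-1$ otherwise. The $f_i$ are unit vectors in $L^2(\R/\mathbb Z)$. Their Gram matrix is
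\[
X^\sigma_{ik}=1-4\,d_\sigma(i,k)/n,
\]
where $d_\sigma(i,k)$ is the distance between $\sigma(i)$ and $\sigma(k)$ on a cycle of length $n$. We set $X^*=\E_\sigma X^\sigma$, which is again a correlation matrix.

(a) A leaf outside $T_{i,j}$ never lies between $i$ and $j$. Each leaf of $T_{i,j}$ other than $i$ and $j$ does so with probability $1/2$. Hence $\E_\sigma|\sigma(i)-\sigma(j)|=|T_{i,j}|/2$, and so $X^*_{ij}\ge1-2|T_{i,j}|/n$. The mean of $|T_{i,j}|/n$ over the random pair is $\eta$.

(b) By Jensen's inequality it suffices to treat a fixed $X^\sigma$. Among the objects $k\neq i$, each integer distance $1\le d<n/2$ occurs twice. By convexity, $g(1-4d/n)$ is at most the mean of $g$ on the interval of length $4/n$ centered at $1-4d/n$. If $n$ is even, the distance $n/2$ also occurs once, and $g(-1)$ is at most the mean of $g$ on $[-1,-1+2/n]$. These intervals tile $[-1,1-2/n]$, and their lengths are proportional to the multiplicities. So the left side of (b) is at most the mean of $g$ on $[-1,1-2/n]$. Since $g$ is nondecreasing, this is at most its mean on $[-1,1]$.
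\end{proof}

The third tool finds vectors that are almost as good as $X^*$. We prove it in Section~\ref{sec:impl}.

\begin{lemma}\label{lem:solver}
Let $(a_1,b_1),\dots,(a_M,b_M)$ be pairs of distinct objects, with repetitions allowed, and let $K\ge1$ and $0<\varepsilon<1$. Let $F:\R^M\to\R$ be concave with $|F(x)-F(x')|\le\frac KM\|x-x'\|_1$. Suppose that its value and a supergradient can be computed in $O(M)$ time. For a symmetric matrix $X$, write $F(X)=F(X_{a_1b_1},\dots,X_{a_Mb_M})$.

Then in time $(M+n)\log^2n\cdot\poly(K/\varepsilon)$ we can compute random unit vectors $v_1,\dots,v_n$, of dimension $O(K^2/\varepsilon^2)$, whose Gram matrix $X$ satisfies $\E F(X)\ge F(X^*)-\varepsilon$ for every correlation matrix $X^*$.
\end{lemma}

We now describe the rounding. Given unit vectors $v_1,\dots,v_n$, draw independent standard Gaussian vectors $\gamma_1,\gamma_2,\gamma_3$. Put each object $i$ in the part $S_a$ for which $\ip{\gamma_a}{v_i}$ is largest. On each part, take a tree of a fixed shape and permute its leaves uniformly at random. Merge $S_1$ with $S_2$, and merge the result with $S_3$, skipping empty parts. We call the outcome a \emph{three-way split}.

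\begin{fact}[\cite{KPW04}; see also \cite{GW04}]\label{fact:P}
If $\ip{v_i}{v_j}=x$, then $i$ and $j$ fall in the same part with probability
\[
P(x)=\frac13+c\,\bigl(\arccos^2(-x)-\arccos^2(x/2)\bigr),\qquad c=\frac{3}{4\pi^2}.
\]
\end{fact}

\begin{observation}\label{obs:triple}
Let $i,j,k$ be distinct. A three-way split of vectors with Gram matrix $X$ satisfies
\[
\Pr[\,ij|k\,]=\tfrac13\bigl(1+2P(X_{ij})-P(X_{ik})-P(X_{jk})\bigr).
\]
\end{observation}
\begin{proof}
Let $I_{ab}$ indicate that $a$ and $b$ share a part, and condition on $I_{ij},I_{ik},I_{jk}$. If all three objects share a part, then $ij|k$ has probability $1/3$, because the leaves are permuted at random. If they lie in three different parts, it again has probability $1/3$, because the parts are exchangeable. If only $i$ and $j$ share a part, the probability is $1$. In the two remaining cases it is $0$. In every case it equals $(1+2I_{ij}-I_{ik}-I_{jk})/3$.
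\end{proof}

We can now state and prove our main result.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that runs in $O(m+n\log^3n)$ time and returns an HC tree $T$ with
\[
\E\,\rev(T)\ge0.58\,\OPT+(0.011\,n-1)\,W .
\]
In particular, $\E\,\rev(T)\ge0.59\,\OPT$ for all $n\ge1000$.
\end{theorem}

\begin{proof}
We want a concave lower bound for the expression in Observation~\ref{obs:triple}. For this we place $P$ between a linear function and a convex function.

\begin{lemma}\label{lem:sandwich}
Let $\ell(x)=0.3153+0.435\,x$. There is an explicit convex, nondecreasing, $7$-Lipschitz function $h:\R\to\R$ such that $\ell\le P\le h$ on $[-1,1]$ and $\frac12\int_{-1}^1h\le0.3632$.
\end{lemma}

\begin{proof}
Let $A(x)=\arccos^2x$. The classical expansion
\[
A(x)=\sum_{k\ge1}\frac{2^{k+1}(1-x)^k}{k^2\binom{2k}{k}}
\]
shows that $A''$ is decreasing on $(-1,1]$ and that $A''(1)=2/3$. The formula $A''(\cos\theta)=2(\sin\theta-\theta\cos\theta)/\sin^3\theta$ gives
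\[
A''(\tfrac12)=1.05\ldots,\qquad A''(-\tfrac14)=3.13\ldots,\qquad A''(-\tfrac12)=5.89\ldots
\]
Since $P''(x)=c\,(A''(-x)-\frac14A''(x/2))$, we get
\begin{equation}\label{eq:second}
P''>0\ \text{ on }[-\tfrac12,1),\qquad P''>-c\ \text{ on }[-1,-\tfrac12].
\end{equation}
Next, with $\alpha=\arccos(-x)$ and $\alpha'=\arccos(x/2)$, we have
\[
P'(x)=c\Bigl(\frac{2\alpha}{\sin\alpha}+\frac{\alpha'}{\sin\alpha'}\Bigr).
\]
Thus $P'\ge3c$ everywhere. On $[-1,-\frac12]$ we have $\alpha\le\pi/3$ and $\alpha'\le2\pi/3$, so there $P'<5c<0.435$.

\emph{The lower bound.} We have $P(0.4)=0.48943\ldots$ and $P'(0.4)=0.43492\ldots$ So the tangent to $P$ at $0.4$ has intercept $0.31546\ldots$, and it lies above $\ell$ on $[-1,1]$. By (\ref{eq:second}), $P\ge\ell$ on $[-\frac12,1]$. On $[-1,-\frac12]$ the difference $P-\ell$ is decreasing, so it is nonnegative there as well.

\emph{The upper bound.} Let $h_0(x)=P(x)+\frac c2\max\{0,-\frac12-x\}^2$. This function is convex by (\ref{eq:second}), and it is increasing because $P'\ge3c$. We obtain $h$ by replacing $h_0$ with its chord on $[0.99,1]$ and extending linearly outside $[-1,1]$ with the end slopes. Then $h$ is convex and increasing, and $h\ge P$ on $[-1,1]$. Since $P(1)-P(0.99)<0.07$, it is $7$-Lipschitz.

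An antiderivative of $A$ is $xA(x)-2\sqrt{1-x^2}\arccos x-2x$. Hence
\[
\frac12\int_{-1}^1P=\frac13+c\Bigl(\frac{\pi^2-4}{2}-\frac{5\pi^2}{18}-\frac{\pi}{\sqrt3}+2\Bigr)=\frac12-\frac{\sqrt3}{4\pi}<0.3622 .
\]
The quadratic term adds $c/96<0.0008$ to this mean. The chord adds at most $\frac14\cdot0.01\cdot0.07<0.0002$.
\end{proof}

The algorithm sets $\varepsilon=10^{-4}$ and draws a sample $(i_t,j_t,k_t)_{t\le N}$ of width $1$. It applies Lemma~\ref{lem:solver}, with $M=3N$ and $K=7$, to the concave function
\[
F(X)=\frac1{3N}\sum_{t=1}^N\bigl(1+2\ell(X_{i_tj_t})-h(X_{i_tk_t})-h(X_{j_tk_t})\bigr).
\]
It returns a three-way split $T$ of the resulting vectors. Since $N=O(n\log n)$, the running time is $O(m+n\log^3n)$.

Given the sample and the vectors, Observation~\ref{obs:triple} and Lemma~\ref{lem:sandwich} show that the expectation of $\sval(T)$ is at least $F(X)$. Let $X^*$ be the matrix of Lemma~\ref{lem:embed}. By Observation~\ref{obs:sample} and Lemma~\ref{lem:solver},
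\begin{equation}\label{eq:chain}
\E\val(T)\ge\E F(X^*)-2\varepsilon .
\end{equation}

The matrix $X^*$ does not depend on the sample, so $\E F(X^*)$ is an expectation over one random triple $(i,j,k)$. Put $r=1-\eta=\OPT/(nW)$ and $\bar\ell=\E\,\ell(X^*_{ij})$. Lemma~\ref{lem:embed}(a) gives
\[
\bar\ell\ge\ell(2r-1)=0.87\,r-0.1197 .
\]
We apply Lemma~\ref{lem:embed}(b) to $h$ and remove the term $k=j$, which is at least $\ell(X^*_{ij})$. This gives
\[
\E\,h(X^*_{ik})\le\frac{0.3632\,(n-1)-\bar\ell}{n-2}.
\]
The same bound holds for $\E\,h(X^*_{jk})$. Therefore
\[
\E F(X^*)\ge\frac13+\frac23\cdot\frac{n-1}{n-2}\,(\bar\ell-0.3632)\ge\frac13+\frac{n-1}{n-2}\,(0.58\,r-0.322).
\]
Multiplying (\ref{eq:chain}) by $(n-2)W$, we obtain
\begin{equation}\label{eq:surplus}
\E\,\rev(T)\ge\frac{n-2}{3}W+(0.58\,r-0.322)(n-1)W-2\varepsilon nW .
\end{equation}
Since $\frac13-0.322-2\varepsilon>0.011$ and $\frac23+0.58\,r-0.322<1$, the right side is at least $0.58\,\OPT+(0.011\,n-1)W$. For $n\ge1000$ the last term is at least $0.01\,nW\ge0.01\,\OPT$.
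\end{proof}

Inputs with $n<1000$ can be solved exactly in constant time, so formally we have a $0.59$-approximation for all $n$.

The theorem also combines with local search. The random tree on a part $S$ has expected revenue $\frac{|S|-2}{3}\sum_{i<j,\ i,j\in S}w(i,j)$ as a tree on $S$. By Fact~\ref{fact:local}, every locally optimal tree on $S$ earns at least as much. So (\ref{eq:surplus}) remains true when the three parts carry arbitrary locally optimal trees. It also holds for the locally optimal tree that local search reaches from $T$. The time for these optional interchanges is not included in our bound.

\section{Repeated hyperplane cuts are nearly optimal on well-clustered inputs}
A single split into three random subtrees cannot approach the revenue $(n-2)W$. In this section we cut the same vectors many times, and we change the objective accordingly.

\begin{theorem}\label{thm:perfect}
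Let $\OPT=(1-\eta)nW$ and $0<\varepsilon<1$. There is a randomized algorithm that is not given $\eta$, runs in time $O(m)+n\log^3n\cdot\poly(1/\varepsilon)$, and returns an HC tree $T$ with
\[
\E\,\rev(T)\ge(n-2)W-(2\sqrt\eta+\varepsilon)\,nW .
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound with $5\varepsilon$ in place of $\varepsilon$, when $1/\varepsilon\ge2$ is an integer. For $x\le1$ let $g(x)=(1-x+\varepsilon^2)^{-1/2}$. This function is convex and increasing, it takes values in $(0,1/\varepsilon]$, and $\frac12\int_{-1}^1g\le\sqrt2$.

\emph{The rounding.} Given unit vectors $v_i$ with Gram matrix $X$, put $u_i=(v_i,\varepsilon e_i)/\sqrt{1+\varepsilon^2}$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$. Let $\theta_{ab}$ be the angle between $u_a$ and $u_b$. For $a\neq b$ we have
\begin{equation}\label{eq:angle}
2\sin^2(\theta_{ab}/2)=\frac{1-X_{ab}+\varepsilon^2}{1+\varepsilon^2},
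\end{equation}
and in particular $\theta_{ab}\ge\varepsilon$. We start with the single cluster $[n]$ and perform $\lceil\frac\pi\varepsilon\ln\frac1\varepsilon\rceil$ rounds. Each round splits all current clusters by a fresh random hyperplane through the origin. We then complete the tree arbitrarily.

Fix distinct $i,j,k$. A hyperplane separates $a$ from $b$ with probability $\theta_{ab}/\pi$. If it splits the triple, it separates exactly two of the three pairs. So it splits the triple with probability
\[
(\theta_{ij}+\theta_{ik}+\theta_{jk})/(2\pi)\ge\theta_{ik}/\pi\ge\varepsilon/\pi .
\]
Hence the triple survives all rounds with probability at most $\varepsilon$. Otherwise $ij|k$ holds unless the first hyperplane that splits the triple separates $i$ from $j$. That event has probability at most $\min\{1,\theta_{ij}/\theta_{ik}\}$. The sine is increasing and concave on $[0,\pi/2]$, so this is at most $\sin(\theta_{ij}/2)/\sin(\theta_{ik}/2)$. By (\ref{eq:angle}),
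\begin{equation}\label{eq:fail}
\Pr[\,ij|k\text{ fails}\,]\le\varepsilon+\sqrt{1-X_{ij}+\varepsilon^2}\;g(X_{ik}).
\end{equation}

\emph{The objective.} Draw a sample of width $L=\varepsilon^{-3}$. Put $\beta=\frac{n-1}{n-2}$ and $\bar g_t(X)=\frac1L\sum_lg(X_{i_tk_{t,l}})$. For $\lambda\in\{\varepsilon,2\varepsilon,\dots,1\}$ define
\[
C_\lambda(X)=\frac1N\sum_{t=1}^N\Bigl(\frac{\beta}{2\lambda}\,(1-X_{i_tj_t}+\varepsilon^2)+\frac{\lambda}{2\beta}\,\bar g_t(X)^2\Bigr).
\]
Fix the sample and the vectors. By (\ref{eq:fail}) and the inequality of arithmetic and geometric means, the expectation of $\sval$ for the rounded tree is at least $1-\varepsilon-C_\lambda(X)$.

Extend $g$ by its tangent beyond $1$, and extend the square by its tangent beyond $1/\varepsilon$. This does not change $C_\lambda$ on correlation matrices. After the extension, $-C_\lambda$ is concave and meets the hypotheses of Lemma~\ref{lem:solver}, with $M=N(L+1)$ and $K=\poly(1/\varepsilon)$. The algorithm applies that lemma and the rounding for each $\lambda$, and returns the tree with the largest $\sval$. This takes the stated time.

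\emph{The analysis.} Let $X^*$ be the matrix of Lemma~\ref{lem:embed}. Given $(i_t,j_t)$, the quantity $\bar g_t(X^*)$ is an average of $L$ independent variables in $[0,1/\varepsilon]$. Their mean is at most $\beta\sqrt2$ by Lemma~\ref{lem:embed}(b). Hence
\[
\E\,\bar g_t(X^*)^2\le2\beta^2+\frac1{\varepsilon^2L}\le\beta^2(2+\varepsilon).
\]
Choose the smallest $\lambda$ in the grid with $\lambda\ge\sqrt\eta$. Using Lemma~\ref{lem:embed}(a), we get
\[
\E\,C_\lambda(X^*)\le\beta\Bigl(\frac{2\eta+\varepsilon^2}{2\lambda}+\frac{\lambda(2+\varepsilon)}2\Bigr)\le\beta\,(2\sqrt\eta+2\varepsilon).
\]
The rounding, Lemma~\ref{lem:solver} and Observation~\ref{obs:sample} each lose a further $\varepsilon$. Thus $\E\val(T)\ge1-\beta(2\sqrt\eta+2\varepsilon)-3\varepsilon$. Multiplying by $(n-2)W$ gives the claim.
\end{proof}

The order $\sqrt\eta$ matches the hardness reduction of \cite{CYL20}, which we recall. Assume the Small Set Expansion hypothesis and fix a small $\eta>0$. By \cite{RST12}, it is NP-hard to distinguish the following two kinds of regular graphs.
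\begin{itemize}
\item The vertices split into $\lceil1/\eta\rceil$ equal parts, with weight $O(\eta)W$ between the parts.
\item Every set of between $n/3$ and $2n/3$ vertices has weight $\Omega(\sqrt\eta)W$ leaving it.
\end{itemize}
In the first case $\OPT\ge(1-O(\eta))nW$. In the second case $\OPT\le(1-\Omega(\sqrt\eta))nW$, because every HC tree has a cluster of that size, and each pair leaving the cluster has $|T_{i,j}|\ge n/3$.

\section{Implementation of the embedding step}\label{sec:impl}
In this section we prove Lemma~\ref{lem:solver}, using the method of \cite{AK16}.

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
By scaling we may assume $K=1$. Let $\delta$ be a small constant multiple of $\varepsilon$. Let $D$ be the diagonal matrix in which $D_{ii}$ is the fraction of the $2M$ endpoints $a_t,b_t$ that equal $i$. Objects with $D_{ii}=0$ receive arbitrary unit vectors and are ignored below. For symmetric matrices let $\ip XY=\tr(XY)$, and define
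\[
\|X\|_*=\frac1M\sum_t|X_{a_tb_t}|+2\sum_iD_{ii}|X_{ii}|,\qquad
\Phi(X)=F(X)-2\sum_iD_{ii}|X_{ii}-1| .
\]
If $X\succeq0$, then $|X_{ab}|\le(X_{aa}+X_{bb})/2$, and so
\begin{equation}\label{eq:norm}
\|X\|_*\le3\ip DX .
\end{equation}

\emph{Removing the diagonal constraints.} Suppose that $X$ is the Gram matrix of nonzero vectors. Normalizing the vectors changes $X_{ab}$ by at most
\[
|1-\sqrt{X_{aa}X_{bb}}|\le|1-X_{aa}|+|1-X_{bb}| .
\]
So the normalized vectors have $F$-value at least $\Phi(X)$. Also $\Phi(X^*)=F(X^*)$. It is therefore enough to find vectors with $\E\Phi(X)\ge\Phi(X^*)-O(\delta)$.

The function $\Phi$ is concave and $1$-Lipschitz for the seminorm $\|\cdot\|_*$. Hence every symmetric supergradient $G$ satisfies $|\ip GX|\le\|X\|_*$ for all symmetric $X$. Such a $G$ is supported on the listed pairs and the diagonal. Applying (\ref{eq:norm}) to matrices of rank one shows that $\tilde G=\frac13D^{-1/2}GD^{-1/2}$ has spectral norm at most $1$.

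\emph{The iteration.} Let $S=\lceil\delta^{-2}\ln n\rceil$ and $d=\lceil\delta^{-2}\rceil$. In round $s=1,\dots,S$, put $H_s=\delta\sum_{u<s}\tilde G_u$. This matrix has spectral norm at most $\delta S$. So the Taylor polynomial of $e^{H_s/2}$ of degree $O(\delta^{-1}\log n)$ approximates each of its eigenvalues within relative error $\delta$. Call this polynomial $Q_s$.

Draw a matrix $\Gamma_s$ with $d$ columns and independent standard Gaussian entries, and compute $V_s=D^{-1/2}Q_s\Gamma_s$. Its rows are almost surely nonzero. Let
\[
X_s=V_sV_s^{\top}/\ip D{V_sV_s^{\top}},
\]
and let $G_s$ be a supergradient of $\Phi$ at $X_s$. At the end, we take the round with the largest $\Phi(X_s)$ and output the normalized rows of $V_s$.

The matrix $Q_s$ is never formed. We apply it to $\Gamma_s$ through products with $H_s$, which has $O(M+n)$ nonzero entries. Only $O(M+n)$ entries of $X_s$ are needed. The total time is $O(\delta^{-5}(M+n)\log^2n)$.

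\emph{The regret bound.} Let $Y_s=e^{H_s}/\tr e^{H_s}$ and $Y^*=D^{1/2}X^*D^{1/2}$. Both are positive semidefinite with trace $1$. The Golden--Thompson inequality and the bound $e^{\delta\tilde G_s}\preceq(1+\delta^2)I+\delta\tilde G_s$ give
\[
\ln\tr e^{H_{s+1}}\le\ln\tr e^{H_s}+\delta\ip{\tilde G_s}{Y_s}+\delta^2 .
\]
We sum over $s$ and use $\tr e^{H_1}\le n$ and $\ip{H_{S+1}}{Y^*}\le\ln\tr e^{H_{S+1}}$. For every outcome of the random choices, we get
\begin{equation}\label{eq:regret}
\frac1S\sum_s\ip{\tilde G_s}{Y^*-Y_s}\le\delta+\frac{\ln n}{\delta S}\le2\delta .
\end{equation}

\emph{The sketching error.} Let $Y_s'=Q_s^2/\tr Q_s^2$ and $X'_s=D^{-1/2}Y'_sD^{-1/2}$, so that $\ip D{X'_s}=1$. The matrices $Y_s$ and $Y'_s$ have the same eigenvectors, and their eigenvalues agree up to factors $1\pm O(\delta)$. Hence $|\ip{\tilde G_s}{Y_s-Y'_s}|=O(\delta)$.

Condition on the earlier rounds, and put $Z=V_sV_s^{\top}/(d\tr Q_s^2)$. Each entry $Z_{ab}$ is an average of $d$ independent products of two jointly Gaussian variables. Each product has mean $(X'_s)_{ab}$ and variance at most $2(X'_s)_{aa}(X'_s)_{bb}$. Thus
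\[
\E|Z_{ab}-(X'_s)_{ab}|\le\sqrt2\,\delta\cdot\tfrac12\bigl((X'_s)_{aa}+(X'_s)_{bb}\bigr),
\]
and so $\E\|Z-X'_s\|_*\le3\sqrt2\,\delta$. We have $Z=\tau X_s$, where $\tau=\ip DZ$ satisfies $|\tau-1|\le\|Z-X'_s\|_*$. By (\ref{eq:norm}), $\|Z-X_s\|_*\le3|\tau-1|$. Altogether, $\E\|X_s-X'_s\|_*=O(\delta)$.

Finally, concavity gives
\[
\Phi(X^*)-\Phi(X_s)\le\ip{G_s}{X^*-X_s}\le3\ip{\tilde G_s}{Y^*-Y'_s}+\|X'_s-X_s\|_* .
\]
We average over $s$, take expectations, and apply (\ref{eq:regret}) and the two error bounds. This yields $\E\max_s\Phi(X_s)\ge\Phi(X^*)-O(\delta)$, as required.
\end{proof}

\section{Concluding Remarks}
We have shown that one three-way split, computed in nearly linear time, raises the guarantee of random or locally optimal subtrees from $1/3$ to $0.59$. With repeated cuts, the same approach is nearly optimal on well-clustered inputs. Some questions remain open.

\begin{itemize}
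\item The constant hidden in the term $n\log^3n$ is very large, because we ask for accuracy $10^{-4}$. We have not run experiments. How many samples and rounds are needed on real data?

\item What is the best factor that can be reached in nearly linear time? Is it smaller than the best factor in polynomial time?

\item What is the best constant in front of $\sqrt\eta$ in Theorem~\ref{thm:perfect}?
\end{itemize}

\end{document}
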